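# THE COST OF A MINIMUM RADIUS IN A HYBRID ALGORITHM FOR NONLINEAR SYSTEMS OF EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** El Hallabi's hybrid algorithm for $F(x)=0$ solves one trust region subproblem per iteration, backtracks along its solution, and keeps the radius above a constant $\Delta_{\min}$. We study its cost on systems with Lipschitz Jacobian whose residual norm has slope at least $\sigma$ away from the zeros. Let the residual norm be an $\ell_r$ or polyhedral norm on $\mathbb R^n$, $n\ge4$, let the trust region norm be arbitrary, and let $\sigma$ and $\varepsilon$ be small relative to $\Delta_{\min}$. We prove that every deterministic implementation with exact subproblem solutions needs $\Omega(\Delta_{\min}^2(\sigma^{-4}+\varepsilon^{-1}))$ iterations in the worst case to reach a residual of $\varepsilon$, whatever its radius update. An explicit update attains this bound, and needs only $O(\sigma^{-2}+\log\varepsilon^{-1})$ iterations when $\Delta_{\min}=0$. For Euclidean norms and exact solutions, the worst-case cost of reaching $\|F'(x)^TF(x)\|\le\varepsilon$ is of order $\varepsilon^{-4}$, instead of the usual $\varepsilon^{-2}$. We also give conditions under which convergence to a nondegenerate minimizer with nonzero residual is sublinear.

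**Key Words:** nonlinear systems, hybrid method, trust region, linesearch, minimum radius, singular Jacobian, worst-case complexity, lower bound.

**AMS subject classifications.** 65H10, 65K05, 90C60

## 1. Introduction

We are interested in the number of iterations needed to solve approximately

$$F(x)=0, \tag{1.1}$$

where $F:\mathbb R^n\to\mathbb R^n$ is smooth and its Jacobian may be singular. Fix two norms $\|\cdot\|_a$ and $\|\cdot\|_b$, and put $f=\|F\|_a$. The algorithm of El Hallabi (1994) [4], called IHANSE, computes an approximate solution of

$$\text{minimize } m_k(s)=\|F(x_k)+F'(x_k)s\|_a\quad\text{subject to }\|s\|_b\le\Delta_k \tag{1.2}$$

and backtracks along it, so that (1.2) is never solved twice at one point. Following El Hallabi and Tapia (1987) [5], it requires $\Delta_k\ge\Delta_{\min}>0$. Polyhedral norms are its main intended application.

In [4], accumulation points are shown to be stationary, and conditions that allow singular Jacobians are given for $F(x_k)\to0$. Rates are obtained only at nonsingular zeros. That paper argues that convexity of the model makes radius reduction unnecessary for finding an acceptable step, and it treats $\Delta_{\min}$ as a theoretical device. We determine how far its global results can be made quantitative.

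For related methods the exponent is two. Bounds of order $\varepsilon^{-2}$ for approximate stationarity are due to Nesterov (2007) [8] and Ueda and Yamashita (2010) [11] for regularized Gauss–Newton methods, and to Cartis, Gould and Toint (2011) [3] for trust region methods with composite models such as (1.2). Cartis, Gould and Toint (2010) [2] showed that steepest descent and Newton's method can be essentially this slow.

The closest result is that of Yudin and Gasnikov (2026) [12]. For solvable systems with $\|\nabla f\|\ge\sigma$ away from the zeros, in the Euclidean norm, they prove that the global phase of a Gauss–Newton-type method takes $\Omega(\sigma^{-2})$ linearizations in the worst case. They also prove that Nesterov's method needs $O(\sigma^{-2}+\log\log\varepsilon^{-1})$.

On this class of systems, we show that the sharp order for a hybrid algorithm with a minimum radius is

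$$\Delta_{\min}^2\,(\sigma^{-4}+\varepsilon^{-1}) \tag{1.3}$$

when $\sigma$ and $\varepsilon$ are small relative to $\Delta_{\min}$. Thus, for fixed $\Delta_{\min}$, the cost of the global phase is squared. Our lower bound concerns a narrower family of methods than that of [12], namely deterministic implementations that solve (1.2) exactly. It holds for $\ell_r$ and polyhedral residual norms in each dimension $n\ge4$, and for the Euclidean residual norm already in the plane.

The planar example is essentially

$$F(u,y)=\bigl(h-\sigma u+\sqrt{1+y^2}-1\bigr)(\cos u,\ \sin u).$$

The rotation of the residual is invisible to $f$, but it limits the useful component of the model step to $O(\sigma)$. The rest of the radius is spent in crossing the valley $y=0$, and the linesearch shortens both components by the same factor. This behavior is related to the jamming of Newton's method near singular Jacobians found by Powell (1970) [10], and to the zigzagging of the Frank–Wolfe method analyzed by Canon and Cullum (1968) [1].

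Section 2 defines the problem class, and Section 3 describes the algorithm. The upper bounds are proved in Section 4 and the lower bounds in Section 5. In Section 6 we study the local rate at minimizers of $f$ that are not zeros. Section 7 contains concluding remarks.

## 2. The Problem Class

We write $|\cdot|$ for the Euclidean norm, $f'(x;s)$ for the one-sided directional derivative, and $m_x(s)=\|F(x)+F'(x)s\|_a$. A point $x$ is stationary if $f'(x;s)\ge0$ for all $s$. In the following class, the points of the unit level set that are not zeros are uniformly nonstationary.

**DEFINITION 1.** *Let $0<\sigma\le1\le L$. A problem $(F,x_0)$ belongs to $\mathcal C(\sigma,L)$ if $F$ is continuously differentiable, $f(x_0)\le1$, and*

$$\|F(x+s)-F(x)-F'(x)s\|_a\le L\|s\|_b^2\quad\text{for all }x,s, \tag{2.1}$$

$$\min_{\|s\|_b\le1}f'(x;s)\le-\sigma\quad\text{whenever }0<f(x)\le1. \tag{2.2}$$

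For Euclidean norms, (2.2) is the Polyak–Łojasiewicz inequality used in [12]. The next lemma shows that such systems are solvable and bounds the available model decrease. The argument is standard; see Ioffe (2000) [6] and [12].

**LEMMA 2.** *Assume (2.1) and (2.2), and let $0<f(x)\le1$. Then $F$ has a zero within distance $f(x)/\sigma$ of $x$, and for every $\Delta>0$*

$$f(x)-\min_{\|s\|_b\le\Delta}m_x(s)\ \ge\ \min\Bigl(\frac{\sigma\Delta}2,\ \frac{\sigma^2}{4L},\ \frac{f(x)}2\Bigr). \tag{2.3}$$

*Proof.* Let $0<r\le f(x)/\sigma$ and $0<\sigma'<\sigma$. Let $z$ minimize $f(z)+\sigma'\|z-x\|_b$ on the ball $\|z-x\|_b\le r$. The minimum is at most $f(x)$. By (2.2), either $f(z)=0$ or $z$ is on the boundary. In both cases $f(z)\le f(x)-\sigma'r$.

Letting $\sigma'\uparrow\sigma$, we obtain a point $z$ of the ball with $f(z)\le f(x)-\sigma r$. The choice $r=f(x)/\sigma$ gives a zero. The choice $r=\min(\Delta,\sigma/(2L),f(x)/\sigma)$ gives $m_x(z-x)\le f(z)+Lr^2\le f(x)-\sigma r/2$, which is (2.3). □

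## 3. The Hybrid Algorithm

We state the algorithm with its radius update left free. Let $0<c_1<1$, $0<c_4<c_5<1$ and $0\le\Delta_{\min}\le1\le\Delta_{\max}$. All radii are positive and lie in $[\Delta_{\min},\Delta_{\max}]$. Write $f_k=f(x_k)$. Unless $x_k$ is stationary, iteration $k$ proceeds as follows.

**STEP 1.** Given $\beta_k\ge0$, find $s_k$ with $\|s_k\|_b\le\Delta_k$ and $m_k(s_k)<f_k$, whose model value is within $\beta_k\min(\|s_k\|_b,f_k)$ of the optimal value of (1.2).

**STEP 2.** Starting from $t=1$, replace $t$ by a number in $[c_4t,c_5t]$ until

$$f(x_k+ts_k)\le f_k+c_1[m_k(ts_k)-f_k]. \tag{3.1}$$

Call the accepted value $t_k$, and set $x_{k+1}=x_k+t_ks_k$.

**STEP 3.** Choose $\Delta_{k+1}$.

IHANSE is the case in which $\Delta_{\min}>0$ and STEP 3 uses a particular ratio test. We also consider the update

$$\Delta_0=1,\qquad \Delta_{k+1}=\begin{cases}\min(2\Delta_k,\Delta_{\max})&\text{if }t_k=1,\\ \max(t_k\Delta_k,\Delta_{\min})&\text{if }t_k<1.\end{cases} \tag{3.2}$$

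The idea of reducing the radius after backtracking appears in Nocedal and Yuan (1998) [9].

**DEFINITION 3.** *A run is **exact** if every $s_k$ solves (1.2). An **exact deterministic implementation** is a deterministic rule that produces exact runs. It accesses $F$ only through values of $F$ and its derivatives at finitely many points per iteration, including $x_k$.*

An exact solution is admissible in STEP 1 for every value of $\beta_k$. Throughout the paper we put

$$\pi_k=f_k-m_k(s_k),\qquad D_k=f_k-f_{k+1},\qquad N(\varepsilon)=\inf\{k: f_k\le\varepsilon\}.$$

The next lemma is the usual estimate for backtracking.

**LEMMA 4.** *Assume that (2.1) holds, with $L\ge1$, for $x=x_k$ and $\|s\|_b\le\Delta_{\max}$. Put $\kappa=c_4(1-c_1)/(2L)$. Then*

$$t_k\ge\min\bigl(1,\ \kappa\pi_k/\|s_k\|_b^2\bigr),\qquad D_k\ge c_1t_k\pi_k. \tag{3.3}$$

*Proof.* Convexity gives $f_k-m_k(ts_k)\ge t\pi_k$ for $t\in[0,1]$, and hence the second inequality. We also have $f(x_k+ts_k)\le m_k(ts_k)+Lt^2\|s_k\|_b^2$, so a rejected value of $t$ exceeds $(1-c_1)\pi_k/(L\|s_k\|_b^2)$. If $t_k<1$, then $t_k$ is at least $c_4$ times a rejected value. □

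## 4. Upper Bounds for the Hybrid Algorithm

In this section both norms are arbitrary, and $C$ denotes constants that depend only on $L,c_1,c_4,c_5$.

Suppose that $(F,x_0)\in\mathcal C(\sigma,L)$ and $\beta_k\le\sigma^2/(8L)$. The tolerance in STEP 1 is then at most half the right-hand side of (2.3). Therefore

$$\pi_k\ge\rho_k\min(\Delta_k,\rho_k), \tag{4.1}$$

where $\rho_k>0$ is defined by

$$\rho_k^2=\min\bigl(\sigma^2/(16L),\ f_k/4\bigr). \tag{4.2}$$

We first count the iterations that achieve a given decrease.

**LEMMA 5.** *Let $f_0\le1$, $0<\varepsilon<1$ and $a>0$, and define $\rho_k$ by (4.2). Among the indices with $f_k>\varepsilon$,*

*i) at most $1+(256L^2\sigma^{-4}+16\varepsilon^{-1})/a$ satisfy $D_k\ge a\rho_k^4$;*

*ii) at most $1+(16L\sigma^{-2}+4\log\varepsilon^{-1})/a$ satisfy $D_k\ge a\rho_k^2$.*

*Proof.* The indices with $\rho_k^2=\sigma^2/(16L)$ are counted by using $\sum D_k\le1$. At the other indices $\rho_k^2=f_k/4$, and all but at most one of them have $f_{k+1}>\varepsilon$. For these we sum $1/f_{k+1}-1/f_k\ge a/16$ in case i), and $\log(f_k/f_{k+1})\ge a/4$ in case ii). □

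This yields a bound for every radius update, including that of IHANSE.

**THEOREM 6.** *Let $(F,x_0)\in\mathcal C(\sigma,L)$, $\sigma\le\Delta_{\min}$, $\beta_k\le\sigma^2/(8L)$ and $0<\varepsilon<1$. Then every run satisfies*

$$N(\varepsilon)\le C\Delta_{\max}^2(\sigma^{-4}+\varepsilon^{-1}).$$

*Proof.* Since $\rho_k\le\Delta_{\min}$, (4.1) gives $\pi_k\ge\rho_k^2$. By (3.3), $D_k\ge c_1\kappa\rho_k^4/\Delta_{\max}^2$. Now apply Lemma 5. □

Under the update (3.2), the constant $\Delta_{\max}$ can be replaced by $\Delta_{\min}$. We state the main step for a general sequence $\rho_k$, since it will be used three times.

**PROPOSITION 7.** *Use (3.2). Suppose that for $k<N$ the hypothesis of Lemma 4 holds, and that (4.1) holds with some numbers $1\ge\rho_0\ge\dots\ge\rho_{N-1}>0$. Put $R_k=\max(\rho_k,\Delta_{\min})$ and*

$$S=\{k<N:\ D_k\ge \tfrac14c_1\kappa^5\rho_k^4/R_k^2\}.$$

*Then $N\le C\bigl(1+\#S+\log(1/\rho_{N-1})\bigr)$.*

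*Proof.* Let $V(r)=\max(2\log r,-\log r)\ge0$ and $\bar c=\max(c_5,1/2)$. Note that $\kappa\le1/2$. At iteration $k$ put $r=\Delta_k/R_k$ and $r^+=\Delta_{k+1}/R_k$. If $R_k=\Delta_{\min}$, both ratios are at least one. We distinguish three cases.

*Case 1: $r\le\kappa$.* Here $R_k=\rho_k$ and $\pi_k\ge\rho_k\Delta_k$, so (3.3) gives $t_k=1$. Hence $r^+=2r\le1$ and $V(r^+)=V(r)-\log2$.

*Case 2: $r\ge2/\kappa$ and $t_k<1$.* We have $r^+\le\max(c_5r,1)\le\bar cr$. We also have $r^+\ge\kappa/r$. This is clear if $R_k=\Delta_{\min}$, and otherwise it follows from $t_k\ge\kappa\rho_k^2/\Delta_k^2$. Since $\log(1/\kappa)\le\log r-\log2$, we obtain $V(r^+)\le V(r)-\log(1/\bar c)$.

*Case 3: all other iterations.* Here $r>\kappa$, so $\pi_k\ge\kappa\rho_k^2$. Either $t_k=1$ or $r<2/\kappa$, and in both situations $t_k\ge\kappa^4\rho_k^2/(4R_k^2)$. Therefore $k\in S$. If $t_k=1$, then $r\le r^+\le2r$. If $t_k<1$, then $\kappa^5/4\le r^+\le2/\kappa$. Thus $V(r^+)\le V(r)+C$.

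Replacing $R_k$ by $R_{k+1}$ increases $V$ by at most $2\log(R_k/R_{k+1})$, and the initial value of $V$ is $2\log(1/R_0)$. Summing over $k\le N-2$ shows that Cases 1 and 2 occur at most $C(\#S+\log(1/R_{N-1}))$ times among these indices. □

**THEOREM 8.** *Let $(F,x_0)\in\mathcal C(\sigma,L)$, $\beta_k\le\sigma^2/(8L)$ and $0<\varepsilon<1$. For every $\Delta_{\min}\in[0,1]$, a run with the update (3.2) satisfies*

$$N(\varepsilon)\le C\bigl[\sigma^{-2}+\log\varepsilon^{-1}+\Delta_{\min}^2(\sigma^{-4}+\varepsilon^{-1})\bigr]. \tag{4.3}$$

*If $\sigma\le\Delta_{\min}$, then $N(\varepsilon)\le C\Delta_{\min}^2(\sigma^{-4}+\varepsilon^{-1})$.*

*Proof.* Apply Proposition 7, with (4.2), to any finite $N\le N(\varepsilon)$. Count the indices of $S$ with $R_k=\rho_k$ by Lemma 5 ii), and the others by Lemma 5 i). Since $\rho_{N-1}^2\ge\min(\sigma^2/(16L),\varepsilon/4)$, we obtain (4.3).

If $\sigma\le\Delta_{\min}$, then $\sigma^{-2}\le\Delta_{\min}^2\sigma^{-4}$ and

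$$\log\varepsilon^{-1}=\log\Delta_{\min}^{-2}+\log(\Delta_{\min}^2/\varepsilon)\le\sigma^{-2}+\Delta_{\min}^2/\varepsilon.\qquad\square$$

## 5. Lower Bounds for the Hybrid Algorithm

We now show that no radius update improves the order (1.3). In this section $\Delta_{\min}>0$, the norm $\|\cdot\|_b$ is arbitrary, and we make the following assumption.

**(N)** *Either $n\ge4$ and $\|\cdot\|_a$ is polyhedral, or $n\ge3$ and it is an $\ell_r$-norm with $1<r<\infty$, or $n\ge2$ and it is Euclidean.*

We need a curve on the unit sphere that has bounded acceleration and whose tangent lines leave the sphere quickly.

**LEMMA 9.** *Assume (N). There are $K\ge1$ and $\sigma_0\in(0,1]$ with the following property. For every $\sigma\in(0,\sigma_0]$ there is a $C^\infty$ curve $\gamma:\mathbb R\to\mathbb R^n$ which, at every point, satisfies $\|\gamma\|_a=1$, $0<\|\gamma'\|_a\le K$, $\|\gamma''\|_a\le K$, and*

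$$\|\gamma+p\gamma'\|_a\ge1+32\sigma|p|\quad\text{for }|p|\ge K\sigma. \tag{5.1}$$

*Moreover $\gamma$ and $\gamma'$ are linearly independent, and for all real $v,p$*

$$\|v\gamma+p\gamma'\|_a\ge|v|,\qquad \|\gamma+p\gamma'\|_a\le1+Kp^2/2. \tag{5.2}$$

*Proof.* The last assertions follow from the others. Indeed, let $\ell$ be a functional of dual norm one with $\ell(\gamma(u))=1$. Then $\ell\circ\gamma$ is maximal at $u$, so $\ell(\gamma'(u))=0$. This gives the independence and the first inequality in (5.2). The second follows by comparing $\gamma(u)+p\gamma'(u)$ with $\gamma(u+p)$. It remains to construct $\gamma$.

*Case 1: the Euclidean norm or an $\ell_r$-norm.* For the Euclidean norm take a great circle. For the $\ell_r$-norm take a smooth regular periodic curve in the part of the unit sphere where all coordinates are positive. That part is a smooth manifold of dimension at least two, and $\sum z_i^r$ has a positive definite Hessian at its points.

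In both situations, compactness gives $c,p_0>0$ such that $\|\gamma+p\gamma'\|_a\ge1+cp^2$ for $|p|\le p_0$. Choose $K\ge\max(1,32/c)$ bounding the two derivatives, and $\sigma_0\le p_0/K$. Then (5.1) holds for $|p|=K\sigma$, and convexity extends it to larger $|p|$.

*Case 2: a polyhedral norm.* Let $z_0$ be a vertex of the unit ball. Let $\ell_1=1,\dots,\ell_j=1$ be the equations of the facets through $z_0$. The $\ell_i$ span the dual space. Since $n\ge4$, there is a plane

$$W\subset\ker\ell_1\cap\ker(\ell_1+\dots+\ell_j).$$

Every nonzero $w\in W$ satisfies $\max_i\ell_i(w)>0$, because the numbers $\ell_i(w)$ have sum zero and do not all vanish.

Take $z_1$ in the relative interior of the first facet. Let $w(\theta)$ parametrize a circle about the origin in $W$, so small that $z_1+w(\theta)$ stays in that facet. There is $c>0$ such that $\max_i\ell_i(\pm w'(\theta))\ge c$ for all $\theta$ and for each sign. Put $R=64/c$ and, for $R\sigma^2\le1$,

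$$\gamma(u)=(1-R\sigma^2)z_0+R\sigma^2\bigl(z_1+w(u/\sigma)\bigr).$$

This curve lies in the first facet. Its derivatives $\gamma'=R\sigma w'$ and $\gamma''=Rw''$ are bounded independently of $\sigma$. Since $\ell_i(\gamma)\ge1-2R\sigma^2$ for each $i$, we have

$$\|\gamma+p\gamma'\|_a\ge1-2R\sigma^2+cR\sigma|p|\ge1+32\sigma|p|\quad\text{for }|p|\ge4\sigma/c.$$

A sufficiently large $K$ completes the proof. □

We now define the systems. Choose a vector $e_y$ with $\|e_y\|_b=1$, and a functional $y$ of dual norm one with $y(e_y)=1$. Choose $e_u\in\ker y$ with $\|e_u\|_b=1$, and a functional $\tilde u$ of dual norm one with $\tilde u(e_u)=1$. Put $u(x)=\tilde u(x-y(x)e_y)$. Then $u(e_u)=1$, $u(e_y)=0$, and $u$ has dual norm at most two.

Let $0<\sigma\le\sigma_0$, $0<h\le1/16$ and $\psi_0(y)=\sqrt{1+y^2}-1$. Let $\psi$ be any $C^\infty$ function with

$$\sup|\psi^{(i)}-\psi_0^{(i)}|\le h/8,\qquad i=0,1,2. \tag{5.3}$$

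Fix an odd nondecreasing $C^\infty$ function $\chi$ that is the identity on $[-2,2]$ and is constant on $[3,\infty)$. Define

$$\varphi(x)=h-\sigma u(x)+\psi(y(x)),\qquad F(x)=\chi(\varphi(x))\,\gamma(u(x)),\qquad x_0=0. \tag{5.4}$$

The first two derivatives of $F$ are bounded on $\mathbb R^n$ by a constant $L_0\ge1$ that depends only on $K$. Near any point with $f\le1$ we have $F=\varphi\gamma$ and $f=|\varphi|$, so one of the directions $\pm e_u$ gives (2.2). Finally $f_0\le9h/8$. Hence $(F,x_0)\in\mathcal C(\sigma,L_0)$.

The two terms of (1.3) come from two choices of parameters, each with an associated length $P$:

$$\text{(I)}\quad h=1/16,\ \ P=K\sigma;\qquad\qquad\text{(II)}\quad P=3h/\sigma.$$

In either case we require

$$P\le\Delta_{\min}/(4K). \tag{5.5}$$

Note that $\sigma P\le3h$ in both cases. The next lemma shows that a model step which changes $u$ changes it by at most $P$, while making a long move in $y$.

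**LEMMA 10.** *Assume (I) or (II), and (5.5). Suppose that $h/2<\varphi(x_k)\le9h/8$ and $\psi'(y(x_k))\ne0$. Let $s$ solve (1.2), and put $p=u(s)$ and $q=y(s)$. Then either $p=0$, or*

$$0<p\le P\quad\text{and}\quad|q|\ge\Delta_{\min}/2.$$

*Proof.* All functions are evaluated at $x_k$. Put $v=\varphi-\sigma p+\psi'q$. By (5.2), the optimal value $\mu$ satisfies

$$|v|\le\mu=\|v\gamma+\varphi p\gamma'\|_a\le\varphi. \tag{5.6}$$

Assume $p\ne0$. Then $\mu>0$, because $\gamma$ and $\gamma'$ are independent. The convex function $m_k$ vanishes at $-(\varphi/\psi')e_y$. Consequently

$$\text{no solution of (1.2) has norm less than }\Delta_k. \tag{5.7}$$

The steps $\tau qe_y$ with $0\le\tau\le1$ are feasible, and their model values are $|\varphi+\tau\psi'q|$. If $p<0$, then $\varphi+\tau\psi'q$ passes from $\varphi\ge\mu$ to $v+\sigma p<\mu$, so one of these values is less than $\mu$. Hence $p>0$. Taking $\tau=1$, we also obtain

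$$\mu\le|v|+\sigma p. \tag{5.8}$$

Suppose that $p>P$. In case (I), when $v\ne0$ we have $|\varphi p/v|\ge K\sigma$, so (5.1) gives $\mu\ge|v|+32\sigma\varphi p$. By continuity this inequality also holds when $v=0$. It contradicts (5.8), since $\varphi>1/32$.

In case (II), put $p'=(\varphi-v)/\sigma$. By (5.6), $0\le p'\le P<p$. By (5.2), the convex function $\tau\mapsto\|v\gamma+\tau\gamma'\|_a$ is minimal at zero. Therefore

$$m_k(p'e_u)=\|v\gamma+\varphi p'\gamma'\|_a\le\mu,$$

which contradicts (5.7). Thus $p\le P$ in both cases.

Finally, $pe_u+qe_y$ has the same model value as $s$. By (5.7), $p+|q|\ge\Delta_k$, and (5.5) gives $|q|\ge\Delta_{\min}/2$. □

We next show that the acceptance test bounds the sum of the squared steplengths of these steps. This limits the progress in $u$.

**PROPOSITION 11.** *Assume (I) or (II), and (5.5). Consider an exact run on (5.4) with $\psi'(y(x_k))\ne0$ for all $k$. Then $f_k>h/2$ for every*

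$$k\le\frac{c_1\Delta_{\min}^2\,h}{2304\,\sigma^2P^2}.$$

*Proof.* Write $u_k=u(x_k)$ and $y_k=y(x_k)$. Let $N$ be the first index with $\sigma|u_N|>h/4$. For $k<N$,

$$5h/8+\psi_0(y_k)\le\varphi(x_k)=f_k\le9h/8. \tag{5.9}$$

In particular $f_k>h/2$, and the run does not stop at $x_k$. It suffices to bound $N$ from below when it is finite.

Let $T$ be the set of $k<N$ with $u(s_k)\ne0$. Fix $k\in T$, write $t=t_k$, and use the notation of Lemma 10. Since $\sigma p\le3h$, (5.9) and the same calculation at $x_{k+1}$ give

$$\psi_0(y_k)\le h/2,\qquad\psi_0(y_{k+1})\le h/2+3h\le1/4.$$

On the interval $\{\psi_0\le1/4\}$ we have $\psi''\ge64/125-1/128>1/2$. Put $g=\sigma p-\psi'q=\varphi-v$. Then

$$\varphi\ge\varphi(x_{k+1})\ge\varphi-tg+t^2q^2/4,$$

and Lemma 10 gives

$$tg\ge t^2\Delta_{\min}^2/16. \tag{5.10}$$

By (5.6), $g\le2\varphi$. Thus $\varphi-\tau g\ge\varphi/2$ for $0\le\tau\le1/4$, and (5.2) gives

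$$m_k(\tau s_k)=\|(\varphi-\tau g)\gamma+\tau\varphi p\gamma'\|_a\le\varphi-\tau g+K\varphi\tau^2P^2. \tag{5.11}$$

The convex function $\tau\mapsto m_k(\tau s_k)$ is minimal on $[0,1]$ at $\tau=1$, so it is nonincreasing there. Using (5.11) with $\tau=t/4$, and then (5.10), (5.5) and $\varphi\le1$, we obtain

$$f_k-m_k(ts_k)\ge\frac{tg}4-\frac{Kt^2P^2}{16}\ge t^2\Delta_{\min}^2\Bigl(\frac1{64}-\frac1{256}\Bigr)\ge\frac{t^2\Delta_{\min}^2}{128}.$$

The test (3.1) now yields $D_k\ge c_1t_k^2\Delta_{\min}^2/128$. Since $\sum D_k\le9h/8$,

$$\sum_{k\in T}t_k^2\le\frac{144h}{c_1\Delta_{\min}^2}.$$

Only the iterations in $T$ change $u$. By the Cauchy–Schwarz inequality,

$$\frac h4<\sigma|u_N|\le\sigma P\sum_{k\in T}t_k\le\sigma P\Bigl(\frac{144hN}{c_1\Delta_{\min}^2}\Bigr)^{1/2}.$$

Solving for $N$ proves the proposition. □

The proposition does not apply if an iterate lands exactly where $\psi'=0$. In our main theorem we exclude this event by a resisting oracle, a device of Nemirovsky and Yudin (1983) [7].

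**THEOREM 12.** *Assume (N). There are constants $c>0$ and $L_0\ge1$, depending only on $\|\cdot\|_a$ and $c_1$, with the following property. Let $0<\Delta_{\min}\le1$ and $0<\sigma,\varepsilon\le c\Delta_{\min}$. For every exact deterministic implementation there is a $C^\infty$ problem in $\mathcal C(\sigma,L_0)$ on which*

$$N(\varepsilon)\ge c\,\Delta_{\min}^2(\sigma^{-4}+\varepsilon^{-1}).$$

*Proof.* Fix the parameters in (5.4). We construct $\psi$ while the implementation runs, starting from $\psi_0$.

Suppose that the first $j-1$ evaluation points have been answered consistently with $\psi_{j-1}$, and that $\psi_{j-1}'$ is nonzero at their $y$-coordinates. Let $\eta$ be the $y$-coordinate of the $j$-th point. If $\psi_{j-1}'(\eta)\ne0$, put $\psi_j=\psi_{j-1}$. Otherwise $\eta$ differs from all the earlier coordinates. In that case obtain $\psi_j$ by adding to $\psi_{j-1}$ a smooth compactly supported function that vanishes near those coordinates, has nonzero derivative at $\eta$, and has $C^{j+1}$-norm at most $2^{-j}h/8$. Answer the $j$-th evaluation with $\psi_j$.

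The functions $\psi_j$ converge, with all their derivatives, to a function $\psi$ that satisfies (5.3) and agrees with every answer. By determinism, the implementation makes the same evaluations on the resulting system. Hence $\psi'(y(x_k))\ne0$ for all $k$, and Proposition 11 applies.

For small $c$, both of the following choices satisfy the restrictions on the parameters, including (5.5), and $\varepsilon\le1/32$. Choice (I) gives

$$N(\varepsilon)\ge N(1/32)>\frac{c_1\Delta_{\min}^2}{36864\,K^2\sigma^4}. \tag{5.12}$$

For choice (II), use $\sigma_0$ in place of $\sigma$ and take $h=2\varepsilon$. The problem belongs to $\mathcal C(\sigma_0,L_0)\subset\mathcal C(\sigma,L_0)$, and

$$N(\varepsilon)>\frac{c_1\Delta_{\min}^2}{41472\,\varepsilon}.$$

We take the problem with the larger bound and decrease $c$ if necessary. □

REMARK 5.1. The lower bound uses only $\Delta_k\ge\Delta_{\min}$, $t_k\in(0,1]$ and (3.1). It is therefore unaffected by a more elaborate search among the acceptable steplengths.

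REMARK 5.2. The loss disappears if (2.2) is strengthened to $\|F'(x)s\|_a\ge\sigma\|s\|_b$ for all $s$. Comparison with a multiple of the Newton step then shows that an exact step has $\pi_k\ge\min(f_k,\sigma\Delta_k)\ge\sigma\|s_k\|_b$. By (3.3), $D_k\ge c_1\min(f_k,\sigma\Delta_{\min},\kappa\sigma^2)$.

The same construction settles the complexity for the usual least squares stopping test. Here (2.2) is not assumed.

**COROLLARY 13.** *Let both norms be Euclidean, $n\ge2$ and $L\ge L_0$. Consider the problems that satisfy $f(x_0)\le1$, (2.1), and $\|F'(x)\|\le L$ for all $x$. For $0<\varepsilon<1$, let $M(\varepsilon)$ be the first $k$ with $|F'(x_k)^TF(x_k)|\le\varepsilon$.*

*i) For every exact deterministic implementation with fixed $\Delta_{\min}>0$ and $\Delta_{\max}$, the worst-case value of $M(\varepsilon)$ is $\Theta(\varepsilon^{-4})$ as $\varepsilon\to0$.*

*ii) Exact runs with the update (3.2) satisfy $M(\varepsilon)\le C(\varepsilon^{-2}+\Delta_{\min}^2\varepsilon^{-4})$ for all $\Delta_{\min}\in[0,1]$, with $C$ as in Section 4.*

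*Proof.* Let $k<M(\varepsilon)$. Take the step $s$ of length $\tau=\min(\Delta_k,\varepsilon/L^2)$ along $-F'(x_k)^TF(x_k)$. Then

$$f_k^2-m_k(s)^2\ge2\tau\varepsilon-L^2\tau^2\ge\tau\varepsilon,$$

so $\pi_k\ge\tau\varepsilon/2$. Thus (4.1) holds with $\rho_k=\varepsilon/(2L^2)$. The upper bounds follow from $\sum D_k\le1$, together with (3.3) in case i) and Proposition 7 in case ii).

For the lower bound use (5.12) with $\sigma=32\varepsilon$. As long as $f_k>1/32$, we have $|F'(x_k)^TF(x_k)|=f_k|\nabla f(x_k)|>\varepsilon$. □

## 6. Convergence Rate at Minimizers with Nonzero Residual

The systems of Section 5 were built to be difficult. We now show that the same mechanism operates near ordinary local minimizers of $f$ that are not zeros.

Let $\|\cdot\|_a$ be Euclidean, let $\|\cdot\|_b$ be arbitrary, and let $F$ be twice continuously differentiable. Assume that

$$F(x_*)\ne0,\qquad\nabla f(x_*)=0,\qquad\nabla^2f(x_*)\text{ is positive definite}. \tag{6.1}$$

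The square matrix $J_*=F'(x_*)$ is necessarily singular, because $J_*^TF(x_*)=0$. We consider exact runs for which

$$\text{for each }k,\quad F'(x_k)\text{ is nonsingular or }\|s_k\|_b=\Delta_k. \tag{6.2}$$

This condition holds whenever $s_k$ is an extreme point of the solution set of (1.2), and in particular when the solution is unique. Put $\delta_k=f_k-f(x_*)$.

**THEOREM 14.** *Assume (6.1) and $\Delta_{\min}>0$. There is a ball $B$ about $x_*$ with the following property. For every $\theta>0$ there is $r>0$ such that, if*

$$0<|x_0-x_*|<r,\qquad|J_*(x_0-x_*)|\ge\theta|x_0-x_*|,$$

*then every exact run that satisfies (6.2) and remains in $B$ is infinite and has*

$$0<\liminf_{k\to\infty}k\delta_k\le\limsup_{k\to\infty}k\delta_k<\infty.$$

*Proof.* Take $x_*=0$ and write $J=F'(x_k)$. The positive constants $c,C$ below are independent of $k$ and of the run. On a small ball $B$, the function $f$ is strongly convex, and $\delta_k$, $|x_k|^2$ and $|\nabla f(x_k)|^2$ are within constant factors of one another. By compactness, Lemma 4 applies with a fixed $L$.

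*The upper bound.* For all $s$,

$$m_k(s)\le f_k+\nabla f(x_k)^Ts+|Js|^2/(2f_k). \tag{6.3}$$

Taking $s$ along $-\nabla f(x_k)$ gives (4.1) with $\rho_k=c\sqrt{\delta_k}$. By (3.3), $D_k\ge c\delta_k^2$, and hence $\delta_k\le C/k$.

*The steplengths.* An interior solution of (1.2) with $J$ nonsingular is the Newton step, for which $\nabla f(x_k)^Ts_k=-f_k$. This is impossible when $B$ is small, since $s_k$ is bounded. Thus (6.2) gives $\|s_k\|_b\ge\Delta_{\min}$.

Put $g=-\nabla f(x_k)^Ts_k$. Optimality of $s_k$ on the segment $[0,s_k]$ gives $|Js_k|^2\le f_kg$. Hence $f_k^2-m_k(s_k)^2\ge f_kg$ and $\pi_k\ge g/2$. Strong convexity and $f_{k+1}\le f_k$ give $g\ge ct_k$. By (3.3),

$$t_k^2\le CD_k. \tag{6.4}$$

*The motion transverse to $\ker J_*$.* Project $s_k$ orthogonally onto $\ker J_*$, and scale the result back to the trust region if necessary. This gives a feasible $s'\in\ker J_*$ with $|s_k-s'|\le C|J_*s_k|$. Since $m_k(s_k)\le m_k(s')$,

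$$|Js_k|^2\le|Js'|^2+2|J^TF(x_k)|\,|s_k-s'|\le C|x_k|^2+C|x_k|\,|J_*s_k|.$$

Together with $|J_*s_k|\le|Js_k|+C|x_k|$, this yields $|J_*s_k|\le C|x_k|$. From (6.4), the monotonicity of $\delta_k$ and the Cauchy–Schwarz inequality, we obtain

$$|J_*x_{k+j}-J_*x_k|\le C\sqrt{\delta_k}\sum_{i=k}^{k+j-1}t_i\le C\delta_k\sqrt j. \tag{6.5}$$

*The lower bound.* We may decrease $\theta$. Call $k$ *transversal* if $|J_*x_k|\ge\theta|x_k|>0$. By (6.5), there are $\alpha,\omega>0$, depending on $\theta$, such that every transversal $k$ satisfies

$$\delta_{k+j}\ge\omega\delta_k\quad\text{for }0\le j\le\alpha/\delta_k. \tag{6.6}$$

Suppose that $x_k\ne0$ and $k$ is not transversal. The projection $z$ of $x_k$ onto $\ker J_*$ satisfies $|z-x_k|\le C\theta|x_k|$. For small $\theta$, strong convexity gives $\nabla f(x_k)^Tz\ge c|x_k|^2$. The step $s=-\Delta_{\min}z/\|z\|_b$ has $|Js|\le C|x_k|$, so (6.3) gives $\pi_k\ge c|x_k|$ when $B$ is small. By (3.3), $\delta_{k+1}\le(1-c)\delta_k$.

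It follows that each range of indices in (6.6) contains a bounded number of nontransversal indices. If $r$ is small, then $\alpha/\delta_k$ is large for all $k$. Every transversal $k$ is therefore followed by a transversal $k'$ with

$$\alpha/(2\delta_k)\le k'-k\le\alpha/\delta_k.$$

Starting from $k_0=0$, we obtain an infinite sequence $k_0<k_1<\cdots$. For $k_{i+1}\le l\le k_{i+2}$ we have $\delta_l\ge\omega^2\delta_{k_i}$ and $l\ge\alpha/(2\delta_{k_i})$. Hence $l\delta_l\ge\omega^2\alpha/2$ for all $l\ge k_1$. □

REMARK 6.1. If $J_*\ne0$, the starting points covered by the theorem, as $\theta$ varies, have density one at $x_*$. Runs that start near $x_*$ remain in $B$ if $f$ has bounded level sets and $x_*$ is its only global minimizer. An example is $F(u,y)=(u,\,1+y^2)$.

REMARK 6.2. With (3.2) and $\Delta_{\min}=0$, Proposition 7 applies with $\rho_k=c\sqrt{\delta_k}$. Each index of $S$ then reduces $\delta_k$ by a fixed factor. An exact run that remains in $B$ therefore reaches $\delta_k\le\varepsilon$ in $O(\log\varepsilon^{-1})$ iterations.

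## 7. Summary and Concluding Remarks

We determined the cost of combining a minimum radius with a linesearch along a single trust region step. Under (N), and for $\sigma$ and $\varepsilon$ small relative to $\Delta_{\min}$, the best worst-case iteration count of an exact deterministic implementation on $\mathcal C(\sigma,L_0)$ has order $\Delta_{\min}^2(\sigma^{-4}+\varepsilon^{-1})$. Exact steps are admissible for all tolerances $\beta_k$, so no analysis of IHANSE as stated in [4] can give a better order.

The loss can be avoided while still solving only one subproblem per iteration. With the update (3.2) and no minimum radius, the count is $O(\sigma^{-2}+\log\varepsilon^{-1})$ for arbitrary norms. By (4.3), this remains true if $\Delta_{\min}\le\min(\sigma,\sqrt\varepsilon)$, which quantifies the recommendation in [4] that the safeguard be very small.

Two questions remain. Our lower bound does not exclude a faster implementation that deliberately returns short inexact steps. We also do not know whether the exponent four is sharp for every residual norm outside (N).
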